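# Smooth & Share: Constant-Competitive Consistent Hashing with Two Ring Positions per Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent hashing with bounded loads forwards items along a ring so that no server overflows. Pourdamghani et al. state that their algorithm Hash & Adjust is constant competitive with only additive extra capacity, provided that updates are rare. We show that this guarantee needs a second ring position per server, and that a stronger one then holds.

We assume fully random hashing and an oblivious adversary. With $m$ items, $n$ servers and two positions per server, our algorithm keeps every load at most $\lceil m/n\rceil+1$. A search takes $O(1)$ expected steps, and an item update takes $O(1)$ expected amortized moves between ring neighbors. For a constant move cost, the algorithm is constant competitive against the one-position offline benchmark of Hash & Adjust on every request sequence, however often items and servers change. It is also constant competitive against the two-position offline optimum if servers change only while $m/n^2$ exceeds a constant. With one position per server, every online algorithm has ratio $\Omega(\log n)$, so the earlier theorem does not hold as stated.

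## 1 Introduction

A distributed store should fill the memory it reserves, find items quickly, and move little data when something changes. Consistent hashing [10] achieves the last two goals by hashing items and servers to a ring. Mirrokni, Thorup and Zadimoghaddam [12] added the first by capping loads and forwarding the excess clockwise. Their costs grow as the cap approaches the average load.

Pourdamghani, Avin, Sama, Shiran and Schmid [13] study the case in which the cap exceeds the average by an additive constant. Their main theorem states that the self-adjusting algorithm Hash & Adjust (H&A) is constant competitive in expectation on *well-behaved* sequences. For $m\gg n$, this means that about $n$ accesses separate consecutive updates.

We present *Smooth & Share* (S&S). It keeps the ring, the clockwise search and the per-hop costs of [13]. It departs from that setting by hashing each server to two positions, called *tokens*, which share the server's capacity. For fully random hashing and an oblivious adversary, we prove the following.

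- **Constant costs (Theorem 1).** Loads never exceed $\lceil m/n\rceil+1$. Every search takes $O(1)$ expected steps, and every item update takes $O(1)$ expected amortized moves. This holds for all $m$ and $n$, under arbitrary server churn.
- **No well-behavedness (Theorem 2).** If a move costs $\omega$, then S&S is $O(\omega)$-competitive against the one-token benchmark of [13] on every sequence. The same ratio holds against the two-token optimum if server updates occur only while $m/n^2$ exceeds a constant.
- **The second token is necessary (Theorem 3).** With one token, every online algorithm has ratio $\Omega((\log n)/\omega)$, even without updates. This contradicts the main theorem of [13].

The results are asymptotic. The hidden constants are large, and we report no experiments.

## 2 Motivation and Overview of S&S

**The obstacle on a single ring.** The arcs of $n/2$ consecutive servers cover a fraction $1/2\pm\Theta(1/\sqrt n)$ of the ring. When almost no capacity is free, the resulting surplus must travel far. For large $m$, the average item then lies $\Omega(\sqrt n)$ servers from where its search begins.

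**What a second token offers.** A server can store more at one token and less at the other, which transfers load between distant parts of the ring. Identifying the two tokens of each server turns the ring into a 4-regular graph. This graph is an expander with high probability.

| Scheme | Tokens per server | Search | Moves per item update | Moves per server update |
|---|---|---|---|---|
| Mirrokni et al. [12] | 1 | $O(c^2)$ | $O(c^2)$ | $O(c^3)$ |
| Aamand et al. [1] | $\Theta(c^2)$ | $O(1)$ | $O(\sqrt{c/\log c})$ | $O(c\sqrt{c/\log c})$ |
| S&S | 2 | $O(1)$ | $O(1)$ | $O(\min\{c^2,\,n+c\log 2n\})$ |

*Table 1. Expected costs at capacity $c=\lceil m/n\rceil+1$, for $m\ge n$. Random priorities reduce the search cost of [12] to $O(c)$ [1]. The second row assumes $c=m^{o(1)}$, and in that range it is better than ours on server updates. Only our update bounds are amortized.*

**Overview of S&S.** The algorithm works in phases and has three ingredients.

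- *Smoothing* shifts items a short way clockwise, until every token holds nearly $m/(2n)$ items up to a small relative error.
- *Sharing* removes the remaining error with a bounded flow on the expander. A duality argument shows that this flow changes little between phases.
- *Spare slots* on half of the servers absorb the updates within a phase.

Accesses never move items. Within a phase, each update is served by a clockwise walk. As in H&A, the end of a phase is a global step.

## 3 Model and Preliminaries

**Consistent hashing.** The ring is $\mathbb R/\mathbb Z$. Every server has one token, as in [13], or every server has two. Items and tokens have independent uniform hash values, which stay the same after a deletion and reinsertion. Items are stored at tokens, and the *load* of a server is the number of items at its tokens. The *head* of an item is the first token clockwise from its hash value. We write $z^-$ for the token preceding $z$.

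**Request sequences.** A request is an access to an item, present or not, or an *update*. An update inserts an absent item or server, or deletes a present one. The sequence does not depend on the hash values, and always $n\ge1$. An algorithm chooses the placement of the initial items, if there are any.

**Cost model.** Every item request begins with a search that walks clockwise from the head and pays 1 per token. The search ends when it finds the item or can certify its absence. A new item enters at its head. A *move* takes one item between consecutive tokens and costs $\omega\ge1$. The moves of a server update are made on the ring that includes the updated server. Every request costs at least 1. As in [13], computation is not charged.

**Benchmarks.** Fix a constant $\alpha\ge1$.

- $\mathrm{OPT}_1$ is the best offline algorithm on the one-token ring with a common capacity $c^*$, where $m/n<c^*\le m/n+\alpha$ and $c^*$ depends only on the request sequence. It obeys the *forwarding invariant*: no item is stored beyond a non-full server. This is the benchmark of [13, Theorem 2], with the rounding and delayed capacity changes of that paper absorbed into $\alpha$.
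- $\mathrm{OPT}_2$ is the best offline algorithm on the two-token ring with loads at most $m/n+\alpha$. It need not obey the forwarding invariant, and neither does S&S.

**Definition 1 (Competitive ratio).** An online algorithm ALG is *$\gamma$-competitive in expectation* against OPT if $\mathbb E[\mathrm{ALG}(\sigma)]\le\gamma\,\mathbb E[\mathrm{OPT}(\sigma)]$ for every sequence $\sigma$.

**Layouts.** We unroll the ring onto the real line, repeating all items and tokens with period 1. Let $A$ and $N$ be the right-continuous counting functions of items and tokens, and write $A(y,x]=A(x)-A(y)$, and likewise for $N$. The item at which $A$ jumps to $r$ has *rank* $r$.

A *layout* is a nondecreasing, right-continuous integer function $F\le A$ that jumps only at tokens and satisfies $F(x+1)=F(x)+m$. It stores the item of rank $r$ at the first token $z$ with $F(z)\ge r$. Thus $z$ holds $F(z)-F(z^-)$ items.

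Let $P(x)$ be the set of items hashed at or before $x$ and stored after $x$. It consists of the last $f(x)=A(x)-F(x)$ items up to $x$. We measure all walks on the line, which can only overestimate their cost.

## 4 S&S Algorithms

We first describe phases and their layouts, and then the handling of requests. We use the constants
$$h=\tfrac1{100},\qquad \eta=\tfrac h{300},\qquad \lambda_0=\tfrac3\eta,\qquad \xi=\tfrac1{100\lambda_0},\qquad \kappa=10^{-4}.$$

### 4.1 Phases and Layouts in S&S

**Epochs.** An epoch starts by setting $\lambda=m/n$. It ends with the first request after which $n$ or $m+n$ differs from its starting value by a factor of more than $1+\eta$. The epoch is *heavy* if $\lambda\ge\lambda_0$, and *light* otherwise.

**Phases.** Epochs are divided into phases. When we discuss a phase, $m$ and $n$ denote the values at its start, and
$$\mu=m/n,\qquad C=\lceil\mu-1/4\rceil+1 .$$
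In a heavy epoch $|\mu-\lambda|\le3\eta\lambda$. In a light epoch $C\le2\lambda_0$.

An item update has weight 1, and a server update has weight $C^2$. A request *closes* the phase if it ends the epoch or raises the total weight of the phase above $\kappa n$. Phases and epochs therefore do not depend on the hash values.

The $\lceil n/2\rceil$ servers with the smallest identifiers are the *reserve servers*. Each phase starts from one of two layouts, both of which satisfy the following.

**Invariant 1.** At the start of a phase, every load is at most $C$, and every reserve server has load at most $C-1$.

**The server graph.** Let $\Gamma$ have a vertex for each server and an edge, directed clockwise, for each pair of consecutive tokens. Let $\operatorname{cut}(X)$ be the number of edges with exactly one end in $X$. We call $\Gamma$ *expanding* if $\operatorname{cut}(X)\ge h|X|$ whenever $|X|\le n/2$.

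**The balanced layout.** This layout is used when the epoch is heavy and $\Gamma$ is expanding. Put
$$\mathit{lo}=\lfloor(1-8\eta)\lambda/2\rfloor,\qquad \mathit{hi}=\lceil(1+8\eta)\lambda/2\rceil,\qquad B=\lfloor\lambda/10\rfloor .$$
Let $\psi(k)=\mathit{hi}\cdot k$ for $k\ge0$ and $\psi(k)=\mathit{lo}\cdot k$ for $k<0$. The *smoothed layout* is
$$G(x)=\min_{\text{tokens }y}\big(A(y)+\psi(N(x)-N(y))\big).$$
The minimum exists because $\mathit{lo}\le\mu/2\le\mathit{hi}$. Taking for $y$ the last token up to $x$ shows that $G\le A$. At every token, each function under the minimum jumps by $\mathit{lo}$ or $\mathit{hi}$. Hence $G$ is a layout in which every token holds between $\mathit{lo}$ and $\mathit{hi}$ items. The difference $p=A-G$ equals
$$p(x)=\max\Big\{\max_{y\le x}\big(A(y,x]-\mathit{hi}\cdot N(y,x]\big),\ \max_{y>x}\big(\mathit{lo}\cdot N(x,y]-A(x,y]\big)\Big\}.\tag{1}$$

Next, choose targets $\tau_s\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with sum $m$, giving the larger value to the largest identifiers. These targets satisfy Invariant 1. Indeed, either $C=\lceil\mu\rceil+1$, or $C=\lceil\mu\rceil$ and at most $n/4$ targets equal $C$.

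Let $d_s$ be the load of $s$ under $G$ minus $\tau_s$. Then $\sum_s d_s=0$ and $|d_s|\le11\eta\lambda+3\le hB/2$. By expansion,
$$\Big|\sum_{s\in X}d_s\Big|\le \frac B2\operatorname{cut}(X)\quad\text{for every set }X.\tag{2}$$

A *flow* $g$ assigns an integer in $[-B,B]$ to each edge. We write $g(x)$ for its value on the edge that leaves the last token up to $x$. Its divergence is $\operatorname{div}g(s)=\sum_{z}(g(z)-g(z^-))$, summed over the two tokens of $s$. By (2) and the max-flow min-cut theorem, some flow has $\operatorname{div}g=d$.

Among these flows, S&S chooses one that minimizes $\|g-\tilde g\|_1$. If the previous phase had a balanced layout in the same epoch, $\tilde g$ copies its flow on the edges that still exist and is 0 elsewhere. Otherwise $\tilde g=0$. The balanced layout is
$$F=G-B-g .$$
It satisfies $F\le A$, every token holds at least $\mathit{lo}-2B\ge\lambda/4$ items, and server $s$ has load exactly $\tau_s$.

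**The plain layout.** This layout is used in all other cases. The first token of a reserve server has quota $C-1$, other first tokens have quota $C$, and second tokens have quota 0. With $Q(y,x]$ denoting the total quota in $(y,x]$, put
$$F(x)=\min_{\text{tokens }y\le x}\big(A(y)+Q(y,x]\big).\tag{3}$$
The quota of a full turn is an integer and is at least $m+(n-2)/4$, so it is at least $m$. The minimum is therefore attained within one turn of $x$, and $f\le m$.

We have $F(z)=\min\{A(z),F(z^-)+Q(z^-,z]\}$. So no token exceeds its quota, and every token that an item passes is filled to its quota. In particular, all items of $P(x)$ are stored by $x+1$.

### 4.2 Access in S&S

A server and its tokens are *active* if the server has been present throughout the current phase. Each active token keeps one number: the earliest hash value among the items that have passed it, in the layout or later in the phase.

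A search for $v$ stops when it finds $v$, or at an active token that no item hashed at or before $v$ has passed. This rule is correct, because a stored item has passed every active token between its hash value and its location.

### 4.3 Insertion and Deletion in S&S

Each reserve server offers one *spare slot* at its first token. An item on a *trip* moves clockwise to the first free spare slot of an active server. Updates that do not close the phase are served as follows.

**Deleting an item.** The item is marked as deleted and keeps its slot.

**Inserting an item.** If the search finds a marked copy, the item replaces it. Otherwise the item makes a trip from its head.

**Inserting a server.** The server stays empty until the phase ends.

**Deleting a server.** The server becomes inactive. Each of its items, marked or not, makes a trip from the token that holds it.

**Closing a phase.** After the search of the closing request, if it has one, S&S applies the update and discards the marked items. It then moves every item to its place in the layout of the next phase.

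**Invariant 2.** After every request, all loads, marked items included, are at most $\lceil m'/n'\rceil+1$. Here $m'$ and $n'$ are the current numbers of unmarked items and of servers.

Indeed, loads stay at most $C$ during a phase. Also $m'\ge m-\kappa n$ and $n'\le n(1+\kappa/C^2)$, so $m'/n'\ge\mu-2\kappa\ge\mu-1/4$. Lemma 3 below shows that every trip finds a slot.

## 5 Competitiveness

We begin with two facts about layouts, and then analyze accesses and updates in turn. Statements marked (⋆) are proved in Appendix A.

**Lemma 1 (⋆).** The graph $\Gamma$ is expanding with probability $1-O(n^{-4})$.

**Locality of layouts.** Divide the tokens into three classes: first tokens of reserve servers, other first tokens, and second tokens. The *radius* $\rho(x)$ is the least positive multiple of $1/n$ such that, for all $r\ge\rho(x)$, both $(x-r,x]$ and $(x,x+r]$ satisfy two conditions:

- the number of items is within $\xi Crn$ of $rm$;
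- the number of tokens of each class is within $\xi rn$ of $r$ times the size of the class.

A layout is *tame* if it is balanced or belongs to a light epoch. By Lemma 1, each layout is tame with probability $1-O(n^{-4})$.

**Lemma 2 (⋆).** Condition on at most four hash values, and let $x$ be a fixed point or one of those values.

1. We have $\Pr[n\rho(x)>k]=O(e^{-\Omega(k)})$, and always $\rho(x)=O(1)$.
2. In a tame layout, $f(x)=O(Cn\rho(x))$, and all items of $P(x)$ are stored by $x+O(\rho(x))$.
3. In a balanced layout, the items of $P(x)$ are hashed within $3\rho(x)$ of $x$. Moreover, the maximum in (1) is attained within $\rho(x)$ of $x$.

Plain layouts have $f\le m$. It follows that $\mathbb E f(x)=O(C)$, and that always $f(x)=O(Cn)$.

The *union ring* of a phase consists of the tokens of all servers that are present at some time from its start through its closing request. It has at most $4n$ tokens. We measure lengths on this ring, which again only overestimates costs.

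### 5.1 Access Operations

**Lemma 3.** Every trip finds a slot. The search of an item request has expected length $O(1)$, and so does its trip, if it has one. The trips of a non-closing server deletion have expected total length $O(C^2)$.

*Proof.* In this proof, "inserted" and "deleted" refer to the non-closing requests of the phase. Call a spare slot *safe* if its server is never deleted. There are at least $n/2-\kappa n\ge n/3$ safe slots, at independent uniform positions.

For an interval $I$, let $M(I)$ be the number of inserted items hashed into $I$, plus $C$ times the number of tokens of deleted servers in $I$. At most $M(I)$ trips start in $I$, where an insertion trip is taken to start at the item's hash value. A full turn has $M\le3\kappa n<n/3$. So some safe slot is never used. No trip passes such a slot, and hence every trip ends.

Let $x$ be the hash value of the requested item, and put $w=1$. For a server deletion, let $x$ be either token of the server, and put $w=2C$. Condition on the hash values of this item or server. For a power of two $k$, let
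$$J_k^+=(x+k/n,\ x+2k/n],\qquad J_k^-=[x-2k/n,\ x-k/n).$$
Call $k$ *crowded* if at least one of the following holds:

- (i) $M([x-4k/n,\,x+4k/n])\ge k/6$;
- (ii) $J_k^+$ or $J_k^-$ contains fewer than $k/6$ safe slots;
- (iii) $(x,x+2k/n]$ contains more than $16k$ tokens of the union ring.

*Claim: if no power of two $k'\ge k$ is crowded, then $J_k^+$ contains a safe slot that is never used.*

Suppose otherwise, and let $a$ be the last never-used safe slot before $J_k^+$. If $a\ge x-4k/n$, then the safe slots of $J_k^+$, at least $k/6$ of them, were filled by trips starting in $(a,x+2k/n]$. This makes $k$ crowded. If $a<x-4k/n$, take the least power of two $k'$ with $a\ge x-4k'/n$. Then $k'>k$ and $a<x-2k'/n$. All safe slots of $J_{k'}^-$ were filled by trips starting in $(a,x)$, which makes $k'$ crowded. This proves the claim.

We next bound the probability of crowding. Events (ii) and (iii) have probability $O(e^{-\Omega(k)})$: Chernoff's bound applies to intervals shorter than a turn, and for longer intervals the events are impossible. Event (i) is impossible for $k\ge n/8$, since then $M\le(8k/n+1)\cdot3\kappa n<k/6$.

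Now let $12w<k<n/8$. The conditioned points contribute at most $w$ to $M$. So (i) requires at least $k/24$ other inserted items, or at least $j=\lceil k/(24C)\rceil$ other deleted tokens. These binomial counts have means at most $8\kappa k$ and $16\kappa k/C^2$. By the bound $\Pr[Z\ge t]\le(e\,\mathbb EZ/t)^t$, the two events have probabilities at most $e^{-\Omega(k)}$ and $(2C)^{-j}$. Thus, for every $k>12w$,
$$\Pr[k\text{ is crowded}]\le O(e^{-\Omega(k)})+C^{-1}2^{-k/(24C)} .$$
Summing over powers of two gives $\sum_k k\Pr[k\text{ is crowded}]=O(w)$.

Let $k^*$ be the least power of two such that no $k\ge k^*$ is crowded and the layout stores all of $P(x)$ by $x+k^*/n$. The second condition holds once $k^*$ exceeds $O(n\rho(x))$ in a tame layout, and once $k^*\ge n$ in any plain layout. By Lemmas 1 and 2, $\mathbb Ek^*=O(w)$.

By the claim, $J_{k^*}^+$ contains a never-used safe slot. No item hashed at or before $x$ passes it, in the layout or on a trip. So every search or trip from $x$ ends by that slot and has length at most $16k^*$. A deleted server starts at most $C$ trips, which gives the bound $O(C^2)$. ∎

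### 5.2 Insertions and Deletions

It remains to pay for the changes of layout. The next lemma shows that the flow is stable, whatever its history.

**Lemma 4.** Let $g$ be the flow of a balanced layout, and let $b=d-\operatorname{div}\tilde g$. There is a vector $\pi$ with $\|\pi\|_2=O(\sqrt n)$ and $\|\pi\|_\infty=O(\log 2n)$ such that
$$\|g-\tilde g\|_1\le\sum_s|\pi_s|\,|b_s| .$$

*Proof.* Choosing $g$ is a minimum-cost flow problem with integer data, so $g$ is also optimal among real flows [2]. By linear programming duality, there are potentials $\pi$ such that, on each edge $e=(u,v)$, the value $g_e$ minimizes
$$|t-\tilde g_e|-(\pi_u-\pi_v)\,t\quad\text{over }t\in[-B,B].\tag{4}$$
Shift $\pi$ so that 0 is a median. Comparing with $t=\tilde g_e$ and summing over the edges gives
$$\|g-\tilde g\|_1\le\sum_{e=(u,v)}(\pi_u-\pi_v)(g_e-\tilde g_e)=\sum_s\pi_sb_s .$$

Condition (4) has a second consequence. If an edge of either orientation carries less than $B$ from a vertex $u$ to a vertex $v$, then $\pi_u-\pi_v\le1$.

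Consider any set $X$, and suppose that $j$ of its cut edges carry $B$ out of $X$. The net outflow is then at least $(2j-\operatorname{cut}(X))B$. By (2), $j\le\frac34\operatorname{cut}(X)$.

Apply this to $X=\{s:\pi_s\ge t\}$ for an integer $t\ge1$. This set has size at most $n/2$. So at least $h|X|/4$ edges join it to outside vertices of potential at least $t-1$. All degrees are 4, and hence
$$|\{\pi\ge t-1\}|\ge(1+h/16)\,|\{\pi\ge t\}| .$$
Therefore $|\{\pi\ge t\}|\le n(1+h/16)^{-t}$. The same argument with inflows gives this bound for $|\{\pi\le-t\}|$. Both norm bounds follow. ∎

**Lemma 5.** Suppose that a phase contains $q$ server updates, its closing request included. The expected number of moves of the closing request is at most the expected total length of the phase's trips, plus

- $O(Cn)$ if the request ends the epoch;
- $O\big(n+C\min\{\sqrt{qn},\ q\log 2n\}\big)$ otherwise.

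*Proof.* Index the old layout by 0 and the new one by 1. Let $T$ be the set of items updated in the phase. Then $|T|\le2n$, $q\le 2n$, $n_1=\Theta(n)$ and $C_1=O(C)$.

An item could reach its new place by undoing its trips and then following the change of layout. So it suffices to bound the expectation of
$$\Delta=\sum_z|P_0(z)\,\triangle\,P_1(z)|,$$
where $z$ runs over the tokens in one turn of the union ring.

On the items common to both layouts, $P_0(z)$ and $P_1(z)$ are suffixes of the same ordered list. If $t(z)$ counts the items of $T$ in $P_0(z)\cup P_1(z)$, this gives
$$|P_0(z)\,\triangle\,P_1(z)|\le\min\big\{f_0(z)+f_1(z),\ \ |f_0(z)-f_1(z)|+2t(z)\big\}.\tag{5}$$
The first bound gives $\mathbb E\Delta=O(Cn)$. This settles the case in which the epoch ends, and also the case of a light epoch, where $C=O(1)$. Assume from now on that both layouts belong to the same heavy epoch.

*One of the layouts is plain.* This has probability $O(n^{-4})$. If $q\ge1$, the bound $\Delta=O(Cn^2)$ suffices. If $q=0$, both layouts are plain on the same ring, and corresponding quotas differ by $O(1)$. By (3), $|f_0-f_1|=O(n)$. Each $P_i(z)$ has at most one copy of each item, so $t(z)=O(n)$. Then (5) gives $\Delta=O(n^2)$, which also suffices.

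*Both layouts are balanced.* They use the same $\mathit{lo}$, $\mathit{hi}$ and $B$. Put $R(z)=3\max\{\rho_0(z),\rho_1(z)\}$, and let $Y(z)$ count the items of $T$ within distance $R(z)$ of $z$ on the line. By Lemma 2(3), $t(z)\le Y(z)$. Call $z$ *disturbed* if a token of an updated server, possibly $z$ itself, lies within $R(z)$ of $z$. These quantities are defined for all hash values, and we claim that
$$\mathbb E\sum_zY(z)^2=O(n),\qquad \mathbb E\sum_{z\text{ disturbed}}nR(z)=O(q).\tag{6}$$

The number of items of $T$ within $k/n$ of $z$ has fourth moment $O(k^4)$. By Cauchy–Schwarz and Lemma 2(1),
$$\mathbb EY(z)^2\le\sum_{k\ge1}O(k^2)\Pr[nR(z)>k-1]^{1/2}=O(1).$$

For the second bound, each of the at most $2q$ tokens of updated servers contributes $O(1)$. Let $z'$ be such a token, and let $z$ be a token of a server that is not updated. Conditioning on both positions, Lemma 2(1) gives
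$$\Pr[\operatorname{dist}(z,z')\le k/n\ \text{ and }\ nR(z)>k-1]=O\big((k/n)\,e^{-\Omega(k)}\big).$$
Multiply by $k$, and sum over $k$ and over the $O(qn)$ pairs. This proves (6). Since $nR(z)\ge1$, the number $D$ of disturbed tokens has $\mathbb ED=O(q)$.

By the first bound in (5), Lemma 2(2) and (6), the disturbed tokens contribute $O(qC)$ to $\mathbb E\Delta$.

If $z$ is undisturbed, the two rings agree within $R(z)$ of $z$, and this range contains both neighbors of $z$. By (1) and Lemma 2(3), $|p_0(z)-p_1(z)|\le Y(z)$. Also $\tilde g(z)=g_0(z)$. Since $f=p+B+g$, the token contributes at most $3Y(z)+|g_1(z)-\tilde g(z)|$ to $\Delta$. The terms $3Y(z)$ have expected sum $O(n)$, so it remains to bound $\|g_1-\tilde g\|_1$.

Call a server of the new ring *calm* if its two tokens and their predecessors are undisturbed. At most $2D$ servers are not calm, and each of them has $|b_s|\le hB/2+4B=O(C)$.

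For a calm server, $b_s$ is the change in $d_s$. The smoothed layout puts $A(z^-,z]+p(z^-)-p(z)$ items at $z$, and each target changes by at most $|\mu_1-\mu_0|+2=O(1+qC/n)$. Hence
$$|b_s|\le\sum_{\text{tokens }z\text{ of }s}\big(2Y(z)+Y(z^-)\big)+O(1+qC/n).$$
Apply Lemma 4, using $\|\pi\|_2$ on the calm servers and the better of the two norms on the others. This yields
$$\|g_1-\tilde g\|_1=O\Big(\sqrt n\,\|Y\|_2+n+qC+C\min\{\sqrt{Dn},\ D\log2n\}\Big).$$
Take expectations, using (6) and Jensen's inequality. Since $q=O(\min\{\sqrt{qn},q\log 2n\})$, the lemma follows. ∎

**Theorem 1.** Run S&S on the two-token ring with fully random hashing, on any oblivious request sequence. Let $c=\lceil m/n\rceil+1$ for the current $m$ and $n$.

1. After every request, every load is at most $c$, for every outcome of the hashing.
2. Every search has expected cost $O(1)$, and accesses cause no moves.
3. The expected amortized number of moves is $O(1)$ per item update and $O(\min\{c^2,\ n+c\log2n\})$ per server update.

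*Proof.* The first two statements are Invariant 2 and Lemma 3. For the third, note that $n$ and $c$ vary only by constant factors within an epoch, and that $C=\Theta(c)$.

Lemma 3 pays for the trips, which Lemma 5 counts a second time. Replacing a marked copy takes no more moves than the length of the search. The charge is $O(1)$ per item update and $O(C^2)$ per non-closing server deletion. The latter occurs only when $C^2\le\kappa n$, so it is within the stated bound.

Suppose that a phase closes without ending its epoch. Its weights, each capped at $n$, sum to at least $\kappa n$. So charges of $O(1)$ per item update and $O(\min\{C^2,n\})$ per server update pay for $O(n)$ moves. There are two cases.

- If $C^2\le n$, then $qC^2\le\kappa n+C^2\le2n$. The whole additional term in Lemma 5 is then $O(n)$.
- If $C^2>n$, only the closing request can be a server update. We charge it a further $O(C\log2n)$. In this case $n+C\log2n=O(C^2)$, so the charge is within the stated bound.

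Finally, the end of an epoch costs $O(Cn)=O(m+n)$ further moves. The epoch contains $\Omega(m+n)$ item updates or $\Omega(n)$ server updates. Charging $O(1)$ to each item update and $O(c)$ to each server update covers this cost. ∎

### 5.3 Comparison with the Offline Optimum

Server updates are expensive for the benchmarks as well.

**Lemma 6.** Consider a server update. Let $n$ count the servers including the updated one, and suppose that $\mu=m/n\ge8\alpha$. Then $\mathrm{OPT}_1$ makes $\Omega(\mu\min\{n,\mu/\alpha\})$ moves in expectation on this request. If $\mu\ge4\alpha n$, then $\mathrm{OPT}_2$ makes $\Omega(\mu\log2n)$ moves.

*Proof.* Let $X_r$ be the ball of radius $r$ around the updated server in the server graph of the larger ring. Its size is at most $2r+1$ with one token, and at most $5^r$ with two. Let $r^*$ be the largest $r$ for which this bound is at most $K=\max\{1,\min\{n/4,\mu/(8\alpha)\}\}$.

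Suppose that on the larger ring the servers of $X_{r^*}$ have total unused capacity at most $\mu/4$. Fix $r\le r^*$, and let $k=|X_r|$. On the larger ring, $X_r$ holds at least $k\mu-\mu/4$ items. On the smaller ring, it holds at most
$$(k-1)\Big(\frac m{n-1}+\alpha\Big)\le(k-1)\mu+\frac\mu4+\frac\mu8 .$$
So at least $3\mu/8$ moves cross the boundary of $X_r$. These boundaries are disjoint, which gives at least $3\mu(r^*+1)/8$ moves in total.

It remains to check the supposition. The total unused capacity is at most $\alpha n$. This settles the case of $\mathrm{OPT}_2$.

For $\mathrm{OPT}_1$, the forwarding invariant determines all loads from the hash values and the capacity, independently of the history [12, Section 2.1]. Given the item positions and the set of token positions, the updated server is equally likely to own each token. So the expected unused capacity of $X_{r^*}$ is at most $\alpha K\le\mu/8$. By Markov's inequality, the supposition holds with probability at least $1/2$. ∎

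**Theorem 2.** With fully random hashing and an oblivious adversary, S&S on the two-token ring is $O(\omega)$-competitive in expectation

1. against $\mathrm{OPT}_1$, on every request sequence;
2. against $\mathrm{OPT}_2$, on every sequence in which $m\ge4\alpha(n+1)^2$ holds at each server update, and in particular on every sequence without server updates.

The hidden constant depends only on $\alpha$.

*Proof.* We compare the charges of Theorem 1 with the benchmark's cost, request by request. An item request is charged $O(\omega)$, and so is a server update with $\mu<8\alpha$. The benchmark pays at least 1 for each.

Any other server update is charged $O(\min\{c^2,n+c\log2n\})$ moves. This is always $O(\mu\min\{n,\mu\})$, and it is $O(\mu\log2n)$ when $\mu\ge n$. By Lemma 6, the respective benchmark makes at least a constant fraction of that many moves in expectation. ∎

## 6 One Token Is Not Enough

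**Theorem 3 (⋆).** Fix $\alpha$, let $n$ be large, and let $m=n^3$. On the one-token ring with capacity $c^*$, every online algorithm, randomized or not, has competitive ratio $\Omega((\log n)/\omega)$ against $\mathrm{OPT}_1$. This holds for oblivious sequences consisting of accesses only, even if an additive constant is allowed. Moreover, a uniformly random access costs the algorithm $\Omega(\sqrt n)$ in expectation.

Sequences without updates are well-behaved, so Theorem 2 of [13] cannot hold for H&A or for any other online algorithm on that ring.

One step that fails is the inversion count behind Theorem 1 of [13]. It considers the items that H&A keeps between an item $v$ and its head. It bounds how many of them precede $v$ in the optimal list by the distance of $v$ from its head in that list. With several heads this bound fails, because the optimum may store those items before the head of $v$.

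## 7 Further Related Work

**Consistent hashing with bounded loads.** Several tokens per server were already used by Karger et al. [10]. Aamand, Knudsen and Thorup [1] combined them with the load caps of [12], and theirs is the closest earlier scheme to ours (Table 1). Both bounded-load schemes can be history independent, which S&S is not. A follow-up to H&A [14] treats greedy routing on other topologies and proves a constant approximation in the offline setting.

**Dynamic balanced allocations.** For a fixed set of bins, Bender, Kuszmaul, Shi and Silver [5] obtain constant overload with high probability and $O(\log\log(m/n))$ expected moves per update. Their algorithm is history independent. There each item has two independent random bins and jumps directly between them. Here an item has one hash value and pays for every hop on the ring.

**Sources of the techniques.** Storing items in hash order comes from ordered and Robin Hood hashing [3, 7], and is also used in [1]. Spreading free slots at periodic rebuilds resembles graveyard hashing [4]. Phases of about $n$ updates appear in [13]. Expanders formed from random rings appear in [11], and Lemma 1 is a first-moment argument in the style of [6]. Level-set arguments for load balancing on expanders appear in [9]. Theorem 3 adapts the classical logarithmic lower bound for randomized paging [8].

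## 8 Conclusion & Future Work

With two tokens per server, capacity $\lceil m/n\rceil+1$ is compatible with constant expected search cost and constant expected amortized cost per item update. This gives constant competitiveness against the benchmark of [13] with no restriction on updates. One token does not suffice.

Our bound for server updates matches Lemma 6 when $m\ge4\alpha n^2$. For smaller $m$, we do not know the optimal cost of a server update, nor whether a constant ratio against $\mathrm{OPT}_2$ is possible under unrestricted server churn. It would also be useful to replace the global step at the end of a phase by a local rule.

## A Omitted Proofs

### A.1 Proof of Lemma 1

The servers induce a uniformly random perfect matching on the $2n$ positions of a cycle. Every nonempty proper set has cut at least 2. So a set that violates expansion has some size $k$ with $200<k\le n/2$.

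A set of positions is determined by its cut edges, up to complement. Hence at most $2(2en/(hk))^{hk}$ sets of positions have cut below $hk$. A given set of $2k$ positions is matched within itself with probability
$$\binom nk\Big/\binom{2n}{2k}\le\binom nk^{-1}\le(k/n)^k .$$
The failure probability is therefore at most
$$\sum_{200<k\le n/2}2\big(1.07\,(k/n)^{0.99}\big)^k .$$
Each term with $k\le\sqrt n$ is $O(n^{-99})$, and every other term is at most $2\cdot0.54^{\sqrt n}$. The sum is $O(n^{-4})$. ∎

### A.2 Proof of Lemma 2

*The radius.* Each item has $\lfloor r\rfloor$ or $\lfloor r\rfloor+1$ copies in an interval of length $r$, with mean $r$ and variance at most $r$. Let $r=j/n$ for an integer $j$. By Bernstein's inequality, the count of the unconditioned items deviates from its mean by more than $\xi Cj/2$ with probability $O(e^{-\Omega(j)})$. The same holds for each class of tokens, with deviation $\xi j/2$.

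The conditioned points shift a count by at most 4. Between consecutive values of $j$, the mean changes by at most $C$ for items and at most 1 for tokens. Both errors fit into the remaining tolerance once $j$ exceeds a constant. A union bound over $j\ge k$ gives the tail bound.

A count never deviates by more than the size of its class. So all conditions hold for $r\ge1/\xi$, and $\rho(x)=O(1)$. Below we write $\rho=\rho(x)$.

*Balanced layouts.* For $r\ge\rho$, each of the two intervals of length $r$ at $x$ has $(1\pm\eta)rm$ items and $(1\pm\eta)2rn$ tokens. Since $|\mu-\lambda|\le3\eta\lambda$, the ratio of these counts lies strictly between $\mathit{lo}$ and $\mathit{hi}$. So the terms of (1) with $|y-x|\ge\rho$ are negative. As $p(x)\ge0$, the maximum is attained within $\rho$ of $x$.

Every term in that range is at most $(1+\eta)m\rho$. Since $\rho\ge1/n$, we obtain $f(x)\le p(x)+2B\le2m\rho$. The interval $(x-3\rho,x]$ has more than $2m\rho$ items, so it contains the hash values of $P(x)$. The tokens of $(x,x+5\rho]$ hold at least $(1-\eta)\,10n\rho\cdot\lambda/4>2m\rho$ items. The items of $P(x)$ come first among those stored after $x$, so all of them are stored in this interval.

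*Plain layouts in light epochs.* Here $C\le2\lambda_0$. If $n<4$, the claims follow from $\rho\ge1/3$ and the properties of (3) in Section 4.1.

Let $n\ge4$, so that a full turn has quota at least $m+n/8$. For $r\ge\rho$, each of the two intervals of length $r$ has at most $rm+rn/50$ items and quota at least $rm+rn/8-rn/25$. So its quota exceeds its number of items by at least $rn/16$. By (3), $f(x)\le A(x-\rho,x]=O(n\rho)$.

Put $r=\max\{\rho,17f(x)/n\}=O(\rho)$. If an item of $P(x)$ were stored after $x+r$, then all tokens of $(x,x+r]$ would be filled to their quotas. This would give $f(x+r)\le f(x)-rn/16<0$, a contradiction. ∎

### A.3 Proof of Theorem 3

Let $V$ be the set of items, and write $c$ for $c^*$. The *displacement* of an item is the number of hops from its head to its location. For $W\subseteq V$, let $a_W(s,k)$ count the items of $W$ whose head is among the $k$ consecutive servers ending at $s$. Put
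$$\Phi(W)=\sum_s\ \max_{0\le k<n}\big(a_W(s,k)-ck\big).$$
In any placement of $W$, the number of items that pass $s$ is at least the term of $s$. Under the forwarding invariant equality holds, as one sees by letting $k$ reach back to the last non-full server. So $\Phi(W)$ is the minimum total displacement, and every placement that obeys the invariant attains it.

The arcs of the $k$ servers have total length $\beta_k\sim\mathrm{Beta}(k,n-k)$. Given $\beta_k$, the count $a_W(s,k)$ is binomial with parameters $|W|$ and $\beta_k$. For $k=\lfloor n/2\rfloor$, the variable $\sqrt n(\beta_k-k/n)$ tends to a centered normal variable of variance $1/4$. By Jensen's inequality,
$$\mathbb E\Phi(V)\ge n\big(m\,\mathbb E(\beta_k-k/n)^+-\alpha n\big)=\Omega(m\sqrt n).\tag{7}$$

The request sequence consists of rounds of $L=\lceil(m\ln n)/10\rceil$ independent uniform accesses.

*The online cost.* Each access is independent of the current placement, so its expected cost is at least $\mathbb E\Phi(V)/m=\Omega(\sqrt n)$. A round therefore costs at least $(\ln n)\,\mathbb E\Phi(V)/10$ in expectation.

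*The offline cost.* Let $W$ be the set of items requested in a round. Before the round, the offline algorithm adopts a new placement. It is obtained by inserting $W$ and then $V\setminus W$, each in order of identifiers, with every item going to the first non-full server from its head. This placement obeys the forwarding invariant. Reaching it takes at most $2\Phi(V)$ moves, since each item could travel by way of its head.

Let $\theta=n^{-1/8}$. An item is missed by the round with probability $(1+o(1))n^{-1/10}\ge2\theta$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $m/2\le|W|\le(1-\theta)m$ except with probability $O(n^{-2})$.

Fix such a set $W$; it is independent of the hash values. The count $a_W(s,k)$ has mean at most $(1-\theta)ck$. Its fourth central moment is $O(c^4k^2)$, because $\mathbb E(\beta_k-k/n)^4=O(k^2/n^4)$ and the binomial part contributes $O(c^2k^2)$. Therefore
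$$\mathbb E\big(a_W(s,k)-ck\big)^+\le\frac{O(c^4k^2)}{(\theta ck)^3}=O\Big(\frac c{\theta^3k}\Big).$$
Summing over $k$ and $s$ gives $\mathbb E\Phi(W)=O(mn^{3/8}\log n)$.

Given $W$ and the hash values, each access of the round is uniform on $W$, so its expected cost is $1+\Phi(W)/|W|$. For the exceptional sets $W$, an access costs at most $n$. The searches of a round thus cost $O(Ln^{3/8}\log n)=o(m\sqrt n)$ in expectation. By (7), the expected offline cost of a round is at most $(2\omega+o(1))\,\mathbb E\Phi(V)$.

The ratio of the expected costs per round is $\Omega((\log n)/\omega)$. Taking many rounds outweighs any additive constant. Averaging over the random sequences then gives a fixed sequence, independent of the hash values, with this ratio. ∎
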